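# Generic Quadratic Growth for Nonsmooth Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for bilevel optimization, including those for truncated back-propagation, typically assume that the lower-level problem has curvature. Without convexity this can fail at some hyperparameters, and small perturbations do not remove the failures. We prove that the failures generically avoid the solutions. The result covers tame (for example, semialgebraic) problems in every dimension, with no convexity, lower-level smoothness or constraint qualification. Suppose the upper-level objective is smooth and there are $N$ hyperparameters. After an arbitrarily small random perturbation, at every local solution the lower-level problem has at most $N+1$ minimizers and grows quadratically around them. Moreover, the square root of the lower-level optimality gap is an exact penalty, and the usual value-function penalty with weight $c$ has error $O(1/c)$, as in the strongly convex case. For a merely Lipschitz upper-level objective, the growth is cubic and the cube root is exact. All of these exponents are sharp.

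## 1 INTRODUCTION

Hyperparameter tuning, meta learning and Stackelberg games all ask for a decision whose quality is measured after a second optimization problem has been solved. We write such problems as

$$
\min_{w\in\mathbb R^M,\ \lambda\in\mathbb R^N} f(w,\lambda)\qquad\text{s.t.}\qquad w\in\arg\min_{z} g(z,\lambda), \tag{1}
$$

with *parameter* $w$, *hyperparameter* $\lambda$, *upper-level objective* $f$ and *lower-level objective* $g$.

Practical methods solve the lower-level problem only approximately, and their analyses use curvature of $g$ to control the error. Shaban et al. [1] showed that back-propagation through the lower-level solver can be truncated if $g$ is locally strongly convex. Their experiments suggest that this hypothesis matters. Implicit differentiation uses strong convexity as well [2]. Penalty methods use a Polyak–Łojasiewicz inequality or an error bound that is uniform in $\lambda$ [3, 4].

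It has been unclear whether any such theory describes typical nonconvex problems. Worst-case instances are highly pathological [5]. For smooth $g$, a random tilt gives nondegeneracy at *almost every* $\lambda$, but in general no small perturbation gives it at *every* $\lambda$ [6, 7]; see [8] for constrained problems. Statements about almost every $\lambda$ are insufficient, because the upper level selects $\lambda$. As Mirrlees observed, it may select exactly a value at which the lower-level solution jumps [9]. Bolte et al. [6] point out that bilevel programming lacks conditions that are both generic and useful for describing solutions.

The idea that solutions might avoid high-order singularities comes from the work of Dempe, Günzel and Jongen [10] and Jongen and Shikhman [11]. A generic description is known for smooth problems with one unconstrained lower-level variable [10] or with one hyperparameter [11, 12]. Allende and Still [13] treat the KKT relaxation of (1). The approach of [11, 12] classifies the singularities of $g$, and [11] explains the obstacles to doing so in higher dimension.

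In this paper, we obtain generic regularity at solutions without classifying singularities. Our main assumption is that the data are tame. We show that the lower-level objective generically has quadratic growth at every local solution where $f$ is differentiable, and cubic growth at all other local solutions. We then prove a matching exact penalty theorem, which remains valid where uniform error bounds fail. Examples show that none of the exponents can be improved. Table 1 compares the settings.

*Table 1: Genericity results for (1). The earlier results other than [6] do not require tame data.*

| Reference | Dimensions | Lower level | Describes |
|---|---|---|---|
| [10] | $M=1$ | smooth, unconstrained | solutions |
| [11, 12] | $N=1$ | smooth, constrained | feasible set and solutions |
| [6, 7] | any | smooth, unconstrained | almost every $\lambda$ |
| This paper | any | nonsmooth, any tame constraints | all local solutions |

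### 1.1 Applications

**Hyperparameter Optimization.** The training objective may contain ReLU networks, cross-entropy losses, $\ell_1$ or $\ell_0$ penalties, and rank constraints. The quadratic exponent requires only that the validation loss be differentiable at the solution. Meta learning with finitely many tasks is covered by stacking the task parameters into $w$.

**Constrained Programs.** Both objectives may take the value $+\infty$. Thus (1) includes lower-level constraints that depend on $\lambda$, bounded integer variables, and upper-level constraints that couple $w$ and $\lambda$. The lower-level optimal value may be discontinuous in $\lambda$.

## 2 BILEVEL OPTIMIZATION

### 2.1 Setup

We call a set or function *tame* if it is definable in a fixed o-minimal structure on the real field [17, 18]. The reader may take this to mean semialgebraic. A larger structure also contains $\exp$ and $\log$. Write $u=(w,\lambda)$. Unless stated otherwise, we assume the following.

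**Assumption.** The functions $f,g:\mathbb R^{M+N}\to\mathbb R\cup\{+\infty\}$ are tame, and every sublevel set of every $g(\cdot,\lambda)$ is compact.

A feasible point must have a finite value of $g$. A *local solution* is a feasible point $\bar u=(\bar w,\bar\lambda)$ at which $f$ is finite and no larger than at nearby feasible points. The *order* of $\bar u$ is

$$
k=\begin{cases}2&\text{if } f(\cdot,\bar\lambda)\text{ is differentiable at }\bar w,\\ 3&\text{otherwise.}\end{cases}
$$

### 2.2 Perturbing the problem

Let $\nu=2N+4$, and let $\mathcal P$ consist of the functions $P(w)/(1+\|w\|^2)^{\nu}$, where $P$ is a polynomial of degree at most $2\nu$. These functions and all their derivatives are bounded. We identify $\mathcal P$ with the Euclidean space of coefficients. For $\theta=(a,p)\in\mathbb R^{M+N}\times\mathcal P$, *problem $\theta$* is (1) with the objectives

$$
f_a(u)=f(u)+a^\top u,\qquad g_p(u)=g(u)+p(w). \tag{2}
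$$

The lower-level *gap* is
$$
\Gamma_p(w,\lambda)=g_p(w,\lambda)-\min_z g_p(z,\lambda),
$$
with $\Gamma_p=+\infty$ wherever $g=+\infty$. The set of lower-level minimizers is $W_p(\lambda)=\{w:\Gamma_p(w,\lambda)=0\}$.

A statement holds for *generic* $\theta$ if it holds outside a tame set of lower dimension. It then holds on a dense open set. It also holds with probability one when $\theta$ has a density, however concentrated near zero.

Generic second-order conditions of this kind are known for single-level problems [14, 15, 16]. From that work we borrow linear tilts and the use of smooth tame selections. Those results can be applied to $g(\cdot,\lambda)$ for a fixed $\lambda$. They do not cover a $\lambda$ that is chosen after seeing the perturbation.

## 3 REGULARITY AT SOLUTIONS

### 3.1 General properties

Our first result says that upper-level optimality forces lower-level curvature.

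**Theorem 1.** *For generic $\theta$, every local solution $\bar u$ of problem $\theta$ has the following properties. The set $W_p(\bar\lambda)$ has at most $N+1$ points, and there is $\alpha>0$ such that*

$$
\Gamma_p(w,\bar\lambda)\ \ge\ \alpha\min\{1,\operatorname{dist}(w,W_p(\bar\lambda))\}^{k}\qquad\text{for all } w, \tag{3}
$$

*where $k$ is the order of $\bar u$.*

The count $N+1$ follows from a known type of dimension argument (compare [9, 19]). The main content is (3).

The proof is in Appendix B, and its idea is as follows. Tameness lets us follow a solution smoothly in $\theta$. Its value $\Phi(a,p)$ satisfies $\nabla_a\Phi=\bar u$. A change of $p$ that is cubic at $\bar w$ is locally dominated by an arbitrarily small quadratic one, so it does not affect $\Phi$ to first order. By symmetry of the second derivatives of $\Phi$, we can then make this change while adjusting $a$ so that the solution *does not move at all*. A minimizer that survives the subtraction of every small cubic has cubic growth. Cubic growth, together with a tilt along $\nabla_w f_a$, allows us to repeat the argument with quadratics.

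The theorem extends beyond local solutions. Call $\bar u$ *proximally critical* for $\theta$ if it becomes a local solution after adding $m\|u-\bar u\|^2$ to $f_a$ for some $m\ge0$. Call it *critical* if $(\theta,\bar u)$ is a limit of such pairs. Suppose that $f_a$ plus the indicator of the feasible set is lower semicontinuous. Then every zero of its limiting subdifferential is critical, because limiting subgradients are limits of proximal ones [20, Chapter 8].

**Corollary 1.** *For generic $\theta$ there are finitely many critical points, and the conclusions of Theorem 1 hold at each of them.*

Theorem 1 concerns the single hyperparameter $\bar\lambda$. Its version with a constant uniform in $\lambda$ is false (Section 4.1). Nevertheless, the main consequence usually drawn from uniform growth is true.

**Theorem 2.** *For generic $\theta$, let $\bar u$ be any local solution near which $f$ is Lipschitz, and let $k$ be its order. There are $C,\sigma>0$ such that*

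$$
f_a(u)+C\,\Gamma_p(u)^{1/k}\ \ge\ f_a(\bar u)+\sigma\|u-\bar u\|^2\qquad\text{for all } u \text{ near } \bar u. \tag{4}
$$

Corollary 1 and Theorem 2 are proved in Appendices C and D.

For smooth $f$, every local solution is therefore a strict local minimizer of $f_a+C\sqrt{\Gamma_p}$. Exactness with exponent one is the partial calmness condition of Ye and Zhu [21], which already fails for strongly convex quadratics. For continuous subanalytic residuals, the Łojasiewicz inequality gives exactness with some exponent [22], but that exponent can be arbitrarily small. In (4), the exponent depends on neither $g$ nor the dimensions.

Iterative solvers usually find only local minimizers. Both theorems cover that formulation too.

**Corollary 2.** *Assume only that $f,g$ are tame and that $g$ is lower semicontinuous in $w$. Let the constraint in (1) ask for a local minimizer. For almost every $\theta$, Theorems 1 and 2 hold at every local solution $\bar u$, with the lower-level problem restricted to some closed ball containing $\bar w$ in its interior.*

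*Proof.* Choose such a ball $B$, with rational center and radius, on which $\bar w$ is a global minimizer. Minimizers in the interior of $B$ are local minimizers. Hence $\bar u$ is a local solution of (1) with $g$ set to $+\infty$ outside $B$. Apply the theorems to these countably many problems. ∎

### 3.2 Convergence

We first consider the lower-level solver. If $g$ is $C^3$ near $\bar u$, then (3) implies $\nabla_{w,w}g_p(\bar u)\succ0$ for either value of $k$. Indeed, along a null direction the gap would be $ct^3+o(|t|^3)$, which cannot exceed $\alpha|t|^3$ for both signs of $t$. So the local strong convexity assumed in [1, Proposition 1] holds near $\bar u$, whatever the upper-level objective and constraints are.

Truncation works in [1] because the solver forgets its earlier iterates exponentially fast. This property survives without smoothness.

**Proposition 1.** *For generic $\theta$, let $\bar u$ be a critical point of order $2$. Write $g_p(\cdot,\bar\lambda)=g_1+g_2$, where $\nabla g_1$ is $\beta$-Lipschitz, and let $0<\gamma<1/\beta$. There are $C>0$ and $q\in(0,1)$ such that every sequence*
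$$
w_{t+1}\in\arg\min_w\Big\{g_2(w)+\nabla g_1(w_t)^\top w+\tfrac1{2\gamma}\|w-w_t\|^2\Big\}
$$
*started close enough to $\bar w$ satisfies $\|w_T-\bar w\|\le Cq^K\|w_{T-K}-\bar w\|$ for all $1\le K\le T$.*

Given Theorem 1, this follows by arguments of Drusvyatskiy and Ioffe [23] and Attouch and Bolte [24], which we reproduce in Appendix E.

Next we allow $\lambda$ to vary. As in [1], replace the exact minimizer by the output $\hat w^*(\lambda)$ of a solver, and put $\hat F(\lambda)=f_a(\hat w^*(\lambda),\lambda)$. The upper level can now exploit the solver's errors, but only to a limited extent.

**Corollary 3.** *In the setting of Theorem 2, there are a neighborhood $U$ of $\bar u$ and a constant $C$ with the following property. Let $\Lambda\ni\bar\lambda$, and suppose that $(\hat w^*(\lambda),\lambda)$ lies in $U$ and has gap at most $\epsilon$ for all $\lambda\in\Lambda$. Then*
$$
\big|\inf\nolimits_\Lambda\hat F-f_a(\bar u)\big|\le C\epsilon^{1/k},
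$$
*and every $\lambda\in\Lambda$ with $\hat F(\lambda)\le\hat F(\bar\lambda)$ satisfies $\|\lambda-\bar\lambda\|^2\le C\epsilon^{1/k}$.*

*Proof.* For small $U$, (3) gives $\|\hat w^*(\bar\lambda)-\bar w\|=O(\epsilon^{1/k})$, so $\hat F(\bar\lambda)\le f_a(\bar u)+O(\epsilon^{1/k})$. By (4), $\hat F(\lambda)\ge f_a(\bar u)+\sigma\|\lambda-\bar\lambda\|^2-O(\epsilon^{1/k})$ on $\Lambda$. ∎

Penalty methods [3, 4] instead minimize $P_c=f_a+c\,\Gamma_p$. This approximation generically has the same order of accuracy as for smooth strongly convex problems (Appendix F).

**Theorem 3.** *Let $f$ be $C^1$. For generic $\theta$, every local solution $\bar u$ lies in an open ball $U$ with the following property. There is $C$ such that, for all large $c$,*
$$
0\le f_a(\bar u)-\inf\nolimits_U P_c\le C/c,
$$
*and every $u\in U$ with $P_c(u)\le\inf_UP_c+c^{-2}$ satisfies*
$$
\|u-\bar u\|\le C/c,\qquad \Gamma_p(u)\le C/c^2 .
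$$

These results are optimal, as we prove in Section 4.1. In particular, the loss at a kink of $f$ is unavoidable.

**Theorem 4.** *The count $N+1$, the exponents in (3) and (4) for each $k\in\{2,3\}$, and the rates in Theorem 3 are sharp. For each of them there is a semialgebraic problem on which it cannot be improved for any sufficiently small $\theta$.*

### 3.3 Relationship with implicit differentiation

For smooth strongly convex problems, implicit differentiation computes the adjoint $v=-(\nabla_{w,w}g_p)^{-1}\nabla_wf_a$. Truncated back-propagation approximates it by a partial Neumann series [1]. Adding $s\psi$ to $g_p$ changes the optimal value by $s\,v^\top\nabla\psi(\bar w)+o(s)$.

In our setting there may be no Hessian, and the lower-level solution may jump. An adjoint still exists (Appendix G).

**Proposition 2.** *For generic $\theta$, let $\bar u$ be a local solution of order $2$, and write $W_p(\bar\lambda)=\{\bar w,z_1,\dots,z_r\}$. The optimal value $\Phi$ over a suitable ball containing $\bar u$ is differentiable at $\theta$. There are unique $v\in\mathbb R^M$ and $\mu_1,\dots,\mu_r\ge0$ such that its derivative in $p$ is*

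$$
\mathrm d_p\Phi[\psi]=v^\top\nabla\psi(\bar w)+\sum_{i=1}^r\mu_i\big(\psi(\bar w)-\psi(z_i)\big)\qquad\text{for all }\psi\in\mathcal P. \tag{5}
$$

The additional terms have the form of Mirrlees' multipliers for competing minimizers [9]. No second or higher derivative of $\psi$ appears, however singular $g$ is.

## 4 EXAMPLES

### 4.1 Toy problems

The following three problems prove Theorem 4. In each, $M=1$, $\|a\|<1$, and $p$ is small.

**Ties.** Let $g(0,\lambda)=0$ and $g(i,\lambda)=\lambda_i$ for $i=1,\dots,N$, with $g=+\infty$ elsewhere. Let $f=\sum_i\lambda_i$. The point $(0,\lambda)$ is feasible exactly when $\lambda_i\ge p(0)-p(i)$ for all $i$. Equality gives a local solution with $N+1$ lower-level minimizers.

If we then decrease $\lambda_1$ by $s>0$, the point $w=0$ has gap $s$ and lies at distance $1$ from $W_p(\lambda)$. So no growth bound is uniform in $\lambda$ near this solution.

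**Order two.** Let $g=w^2$ and $f=w+\lambda^2$. Then $g_p$ is smooth and strongly convex, so $\Gamma_p$ is of exact order $|w-\bar w|^2$. Since $\partial_wf_a\ne0$, no power of $\Gamma_p$ above $1/2$ is an exact penalty. The minimizer of $P_c$ has distance and value error of exact order $1/c$, and gap of exact order $1/c^2$.

**Order three.** Let
$$
g=|w|^3+\lambda_1w+\lambda_2w^2,\qquad f=10|w|+\lambda_2,
$$
and suppose $|p'''|\le1$. After translating $\lambda$ and dropping constants, we may replace $p$ by its second-order Taylor remainder $R$ at $0$. It satisfies $|R|\le|w|^3/6$, $|R'|\le w^2/2$ and $|R''|\le|w|$. Thus the origin is feasible, and the growth there is exactly cubic.

The function $g_p$ is $C^2$. At a feasible point, its first- and second-order necessary conditions give
$$
|\lambda_1|\le4w^2+2|\lambda_2w|,\qquad \lambda_2\ge-4|w|.
$$
Feasible points near the origin therefore satisfy $f\ge2|w|+|\lambda_2|\ge\|u\|$, so the origin is a local solution. At $w=0$ and $\lambda=(0,-s)$, the objective $f_a$ decreases linearly in $s$, while
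$$
\Gamma_p\le\max_w\big(sw^2-\tfrac56|w|^3\big)=O(s^3).
$$
Hence no power above $1/3$ is exact.

### 4.2 The role of the hypotheses

**Upper-level criticality is needed.** Let $g=w^{2m}+\sum_{j=1}^{2m-2}\lambda_jw^j$. For small $p$, the derivative $\partial_w^{2m}g_p$ is bounded below by a positive constant. So $\partial_w^{2m-1}g_p$ vanishes at a point $z$ that does not depend on $\lambda$. Choose $\lambda$ to cancel the derivatives of orders $1,\dots,2m-2$ at $z$. Then $z$ is a global minimizer with growth of order $2m$. Arbitrarily flat feasible points thus survive all small perturbations.

**Random tilts and weight decay are not enough.** Let $g=\lambda_1w+\lambda_2w^2$ on $[-1,1]$, and let $f=\lambda_2+w^2$. A quadratic perturbation of $g$ only translates $\lambda$. The feasible points with $|w|<1$ are given by $\lambda_2\ge0$ and $\lambda_1=-2\lambda_2w$. For small $a$ there is therefore a local solution with $\lambda=0$, where every $w\in[-1,1]$ is a lower-level minimizer.

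## 5 CONCLUSION

At the solutions of a generic tame bilevel problem, lower-level growth follows from upper-level optimality. Whether the guaranteed exponent is two or three depends only on differentiability of the upper-level objective. The same exponent controls exact penalization and the effect of inexact lower-level solutions.

The results have limits. They concern the perturbed problem, and we do not estimate the constants, which may deteriorate as $\theta\to0$. They do not make a nonconvex lower level easy to solve globally. For nonsmooth $g$, Proposition 1 controls iterates, and it does not bound the bias of their generalized derivatives. Quantitative versions, and versions for non-tame data such as general expectations over tasks, remain open.

# Appendix

## A Preliminaries

We use the following standard facts [17, 18].

- **(T1)** Anything defined from tame objects by a first-order formula is tame. A tame family of nonempty sets has a tame selection.
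- **(T2)** Given finitely many real tame functions on a tame set, the set splits into finitely many tame $C^3$ manifolds on which the functions are $C^3$. Its dimension is the largest dimension of a piece. This equals its Hausdorff dimension, so dimension bounds pass to countable unions.
- **(T3)** Tame maps do not increase dimension. If all fibers have dimension at most $j$, the dimension of the domain exceeds that of the image by at most $j$. A tame map from a set of dimension at most $d$ to $\mathbb R^d$ has finite generic fibers. For nonempty tame $X$, $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- **(T4)** A tame function of one variable is $C^1$ and monotone between finitely many breakpoints. In a tame family, the number of breakpoints is uniformly bounded.

By the *jet* of $\psi$ at $z$ we mean the third-order Taylor polynomial of $x\mapsto\psi(z+x)$ at $0$.

**Lemma A.1.** *Arbitrary jets at up to $N+2$ distinct points are attained by an element of $\mathcal P$. This element can be chosen to depend smoothly on the points.*

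*Proof.* For points $z_0,\dots,z_r$, the function
$$
(1+\|w\|^2)^{-\nu}\prod_{j\ne i}\langle w-z_j,z_i-z_j\rangle^4
$$
is nonzero at $z_i$ and has zero jet at the other points. Multiplying it by a suitable cubic polynomial gives any prescribed jet at $z_i$. Sum over $i$. The numerator has degree at most $4(N+1)+3\le2\nu$. The linear map from $\mathcal P$ to the jets is therefore onto, and its pseudoinverse depends smoothly on the points. ∎

**Lemma A.2.** *For generic $p$, we have $|W_p(\lambda)|\le N+1$ for every $\lambda$.*

*Proof.* Fix $\lambda$ with $g(\cdot,\lambda)\not\equiv+\infty$. Put $V(p)=\min_wg_p(w,\lambda)$ and $X_\lambda=\{p:|W_p(\lambda)|\ge N+2\}$. Split $X_\lambda$ into manifolds on which $V$ is $C^1$.

Take $p$ in one of them, and distinct points $z_0,\dots,z_{N+1}\in W_p(\lambda)$. Each function $p'\mapsto g_{p'}(z_i,\lambda)-V(p')$ is nonnegative and vanishes at $p$. Every tangent vector $\psi$ at $p$ therefore satisfies $\psi(z_i)=\mathrm dV[\psi]$ for all $i$. In particular, $\psi(z_i)=\psi(z_0)$ for $i=1,\dots,N+1$. These conditions are independent by Lemma A.1, so $\dim X_\lambda\le\dim\mathcal P-N-1$. By (T3), $\dim\bigcup_\lambda X_\lambda<\dim\mathcal P$. ∎

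A *branch* consists of open balls $O\subset\mathbb R^{M+N}\times\mathcal P$ and $U\subset\mathbb R^{M+N}$, together with tame $C^3$ maps
$$
u(\theta)=(z_0(\theta),\lambda(\theta))\in U,\qquad z_1(\theta),\dots,z_r(\theta)\in\mathbb R^M\qquad(\theta\in O),
$$
where $r\le N$, such that:

1. The points $z_0(\theta),\dots,z_r(\theta)$ are distinct and form $W_p(\lambda(\theta))$.
2. The value $\Phi(\theta)=f_a(u(\theta))$ is finite and $C^3$. The rank of $\nabla_{a,a}\Phi$ and the order of $u(\theta)$ are constant.
3. For all $(a,p)\in O$,

$$
\Phi(a,p)\le f_a(u')\qquad\text{whenever } u'\in U\text{ and }\Gamma_p(u')=0. \tag{6}
$$

**Lemma A.3.** *Consider a tame property of pairs $(\theta,\bar u)$. Suppose that on every branch it holds at $(\theta,u(\theta))$ for at least one $\theta$. Then, for generic $\theta$, it holds at every local solution.*

*Proof.* Otherwise, the tame set of $\theta$ having a local solution without the property contains a ball. By Lemma A.2 we may assume $|W_p(\lambda)|\le N+1$ on this ball. Use (T1) to select such a solution $u(\theta)$, a radius $\rho(\theta)>0$ within which it is optimal, and an enumeration of the other lower-level minimizers.

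By (T2), on a smaller ball the number $r$ and the order are constant, and all selections and $\Phi$ are $C^3$. Shrink again around a point $\theta^0$ where $\nabla_{a,a}\Phi$ has maximal rank. Let $U$ be the ball of radius $\rho(\theta^0)/4$ about $u(\theta^0)$. Choose $O$ so small that $u(\theta)\in U$ and $\rho(\theta)>\rho(\theta^0)/2$ on $O$. Then (6) holds. This is a branch on which the property fails everywhere, a contradiction. ∎

The conclusions of Theorems 1–3 and Proposition 2 are tame properties by (T1), so it suffices to prove them on branches.

On a branch, the function $a'\mapsto f_{a'}(u(a,p))-\Phi(a',p)$ is nonnegative by (6), and it vanishes at $a'=a$. Hence

$$
\nabla_a\Phi(\theta)=u(\theta). \tag{7}
$$

## B Proof of Theorem 1

Fix a branch. We omit the argument $\theta$ when it is clear. For $j\in\{2,3\}$, let
$$
\mathcal P_j(\theta)=\{\psi\in\mathcal P:\ \psi(z_0+x)=O(\|x\|^j),\ \ \psi(z_i)=0\text{ for }1\le i\le r\},
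$$
and consider the statement
$$
(I_j):\qquad \mathrm d_p\Phi(\theta)[\psi]=0\quad\text{for all }\theta\in O\text{ and }\psi\in\mathcal P_j(\theta).
$$
By compactness of sublevel sets, $\Gamma_p(\cdot,\lambda)$ is bounded away from zero outside any neighborhood of $W_p(\lambda)$. It is therefore enough to prove growth near each $z_i$.

**Step 1: $(I_3)$ holds.** Fix $\theta$. We first claim that, for $\phi\in\mathcal P$,

$$
\phi(z_0)=0\ \text{ and }\ \phi\ge0\text{ near }W_p(\lambda)\quad\Longrightarrow\quad \mathrm d_p\Phi[\phi]\le0. \tag{8}
$$

Indeed, $\phi$ is bounded, so $\Gamma_p(\cdot,\lambda)+s\phi\ge0$ everywhere for small $s>0$. Thus $u(\theta)$ is feasible for $p+s\phi$, and (6) gives $\Phi(a,p+s\phi)\le\Phi(a,p)$.

By Lemma A.1, choose $\chi\in\mathcal P$ with jet $\|x\|^2$ at $z_0$ and value $1$ at $z_1,\dots,z_r$. For $\psi\in\mathcal P_3(\theta)$ and $\epsilon>0$, (8) applies to $\pm\psi+\epsilon\chi$. Letting $\epsilon\to0$ proves $(I_3)$.

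**Step 2: Changing the problem without moving the solution.** Assume $(I_j)$, and let $\theta\mapsto\psi_\theta\in\mathcal P_j(\theta)$ be $C^1$. We claim that through each point of $O$ there is a $C^1$ curve $\theta(s)=(a(s),p(s))$ with $\dot p=\psi_{\theta(s)}$, along which $u$ is constant.

By (7), the Jacobian of $a\mapsto u(a,p)$ is the symmetric matrix $H=\nabla_{a,a}\Phi$, which has constant rank. Fix $\theta=(a,p)$ and $b\in\ker H$. The constant rank theorem gives a curve $\tilde a(t)$ through $a$, with velocity $b$, along which $u(\tilde a(t),p)$ is constant.

The space $\mathcal P_j$ depends only on $u$ and $p$, so it is constant along this curve. Therefore $\mathrm d_p\Phi(\tilde a(t),p)[\psi_\theta]=0$ for all $t$. Differentiating in $t$ and using (7) gives
$$
b^\top\mathrm d_pu[\psi_\theta]=0.
$$
Hence $\mathrm d_pu[\psi_\theta]\in(\ker H)^\perp=\operatorname{range}H$.

The pseudoinverse $H^+$ is $C^1$ because the rank is constant. Along solutions of
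$$
\dot a=-H^+\,\mathrm d_pu[\psi_\theta],\qquad \dot p=\psi_\theta,
$$
we have $\dot u=(I-HH^+)\,\mathrm d_pu[\psi_\theta]=0$. This proves the claim.

Along such a curve, $z_0$ remains a minimizer of $g_{p(s)}(\cdot,\lambda)$, and $\psi_{\theta(s)}(z_0)=0$. Writing $p=p(0)$, we obtain for some $s_0>0$

$$
\Gamma_p(w,\lambda)\ \ge\ -\int_0^s\psi_{\theta(t)}(w)\,dt\qquad\text{for all } w\text{ and } 0\le s\le s_0. \tag{9}
$$

**Step 3: $(I_j)$ implies growth of order $j$ at $z_0$.** Let $\pi$ be a homogeneous polynomial of degree $j$. Choose $\psi_\theta$ with jet $-\pi$ at $z_0(\theta)$ and zero jet at the other minimizers. Since $z_0$ is constant along the curve, (9) gives
$$
\Gamma_p(z_0+x,\lambda)\ge s_0\,\pi(x)-O(\|x\|^4).
$$
Taking the finitely many choices $\pi(x)=\pm x_l^{\,j}$, $1\le l\le M$, yields $\Gamma_p(z_0+x,\lambda)\ge\alpha\|x\|^j$ for some $\alpha>0$ and all small $x$. In particular, Step 1 gives cubic growth at $z_0$ for every $\theta\in O$.

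**Step 4: Quadratic growth at the other minimizers.** Fix $i\ge1$ and a signed coordinate vector $e$. Choose $\psi_\theta$ with jet $-e^\top x$ at $z_i(\theta)$ and zero jet at the remaining minimizers. Then $\psi_\theta\in\mathcal P_3(\theta)$, so (9) applies.

Write $z_i=z_i(\theta(0))$. Since $\|z_i(\theta(t))-z_i\|=O(t)$, there is $C$ such that
$$
-\psi_{\theta(t)}(z_i+x)\ge e^\top x-C(t+\|x\|^2)
$$
for small $t\ge0$ and small $x$. By (9),
$$
\Gamma_p(z_i+x,\lambda)\ge s\,e^\top x-Cs^2-Cs\|x\|^2 .
$$
The constants can be taken common to all $e$. Choose $e$ with $e^\top x=\|x\|_\infty$, and let $s=\|x\|_\infty/(2C)$. The right side becomes $\|x\|_\infty^2/(4C)-O(\|x\|^3)$.

This proves (3) for $k=3$. By Step 3, the next step completes the proof for $k=2$.

**Step 5: If the branch has order $2$, then $(I_2)$ holds.** Fix $\theta$, $\psi\in\mathcal P_2(\theta)$ and $\epsilon>0$. Put $\phi=\psi+\epsilon\chi$, with $\chi$ from Step 1. Let $\ell=\nabla_wf_a(u(\theta))$, and choose $\zeta\in\mathcal P$ with jet $\ell^\top x$ at $z_0$. For a fixed $L>0$ and small $s>0$, set
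$$
p_s=p+s\phi+Ls^2\zeta,
$$
and pick $z_0+x_s\in W_{p_s}(\lambda)$. Comparison with $z_0$ gives

$$
\Gamma_p(z_0+x_s,\lambda)+s\phi(z_0+x_s)+Ls^2\zeta(z_0+x_s)\le0. \tag{10}
$$

The first term is thus $O(s)$, so $z_0+x_s$ approaches $W_p(\lambda)$. Near $z_i$ with $i\ge1$, the left side of (10) is at least $s\epsilon/2-O(s^2)>0$. Hence $x_s\to0$.

Now use cubic growth and $\phi(z_0+x)=O(\|x\|^2)$. For all $s$ below a threshold that depends on $L$, (10) gives
$$
\alpha\|x_s\|^3-Cs\|x_s\|^2+Ls^2\ell^\top x_s\le0,
$$
where $\alpha$ and $C$ do not depend on $L$. This has two consequences. First, $\|x_s\|=O(s)$ for fixed $L$. Second,
$$
\ell^\top x_s\le\frac1{Ls^2}\max_{t\ge0}\,(Cst^2-\alpha t^3)\le\frac{C^3s}{\alpha^2L}.
$$
For small $s$ we have $(a,p_s)\in O$ and $(z_0+x_s,\lambda)\in U$. By (6) and differentiability of $f(\cdot,\lambda)$ at $z_0$,
$$
\Phi(a,p_s)-\Phi(a,p)\le f_a(z_0+x_s,\lambda)-f_a(z_0,\lambda)\le\frac{C^3s}{\alpha^2L}+o(s).
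$$
Dividing by $s$ and letting $s\to0$ gives $\mathrm d_p\Phi[\phi]\le C^3/(\alpha^2L)$. Let $L\to\infty$ and then $\epsilon\to0$ to obtain $\mathrm d_p\Phi[\psi]\le0$. The same holds for $-\psi$, which proves $(I_2)$. ∎

## C Proof of Corollary 1

Let $d$ be the dimension of the space of $\theta$. For $m\in\mathbb N$, let $G_m$ be the set of pairs $(\theta,\bar u)$ such that $\bar u$ is a *strict* local solution for the objective $f_a+m\|u-\bar u\|^2$. The union $G=\bigcup_mG_m$ is the tame set of proximally critical pairs.

Up to a constant, this objective equals $f+m\|u\|^2+(a-2m\bar u)^\top u$. Consider the map
$$
G_m\ni(a,p,\bar u)\ \mapsto\ (a-2m\bar u,\ p).
$$
Each fiber corresponds to a set of strict local solutions of a single problem. It is therefore countable, and has dimension at most zero. By (T3), $\dim G_m\le d$.

Apply Theorem 1 to the data $(f+m\|u\|^2,g)$, which leave the order of each point unchanged. The pairs in $G_m$ that violate its conclusions are mapped into a set of dimension less than $d$. So they too form a set of dimension less than $d$.

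By (T2), both bounds pass to $G$. By (T3), also $\dim(\operatorname{cl}G\setminus G)<d$. A generic $\theta$ avoids the projections of these two lower-dimensional sets, and its fiber in $G$ is finite. ∎

## D Proof of Theorem 2

Fix a branch of order $k$ and a point $\bar\theta=(\bar a,\bar p)\in O$ such that $f$ is Lipschitz near $\bar u=u(\bar\theta)$. Choose a closed ball $O_1\subset O$ of radius $R$ about $\bar\theta$, and $\delta>0$, such that:

- $\|z_i(\theta)-\bar w\|\ge3\delta$ for all $i\ge1$ and $\theta\in O_1$;
- the closed ball of radius $2\delta$ about $\bar u$ lies in $U$, and $f$ is Lipschitz on it.

Let $u'=(w',\lambda')$ satisfy $\|u'-\bar u\|\le\delta$ and $\Gamma_{\bar p}(u')\le\epsilon^k$, where $0<\epsilon\le\epsilon_0$. The small threshold $\epsilon_0$ and all constants below are independent of $u'$ and $\epsilon$. Define
$$
\Psi(a,p)=\Phi(a,p)-(a-\bar a)^\top u',\qquad n(\theta)=\nabla_a\Psi(\theta)=u(\theta)-u'.
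$$
Let $a_0=\bar a+\tau(\bar u-u')$, where $\tau>0$ is a small constant with $\tau\delta\le R/3$. Taylor's formula gives

$$
\Psi(a_0,\bar p)\ge\Phi(\bar\theta)+\tfrac\tau2\|u'-\bar u\|^2. \tag{11}
$$

**Reduction.** We will construct $(a_1,p_1)\in O_1$ such that, with $\phi=p_1-\bar p$:

1. $\phi(w')=0$, and $\phi(w)\le\epsilon^k$ implies $\|w-w'\|\le C\epsilon$;
2. $\Psi(a_1,p_1)\ge\Psi(a_0,\bar p)-C\epsilon$.

To see that this suffices, take $w''\in W_{p_1}(\lambda')$. Then
$$
\min_wg_{\bar p}(w,\lambda')+\phi(w'')\le g_{p_1}(w'',\lambda')\le g_{p_1}(u')=g_{\bar p}(u').
$$
So $\phi(w'')\le\epsilon^k$, and hence $\|w''-w'\|\le C\epsilon\le\delta$. By (6) and the Lipschitz property,
$$
\Phi(a_1,p_1)\le f_{a_1}(w'',\lambda')\le f_{a_1}(u')+O(\epsilon).
$$
Equivalently, $\Psi(a_1,p_1)\le f_{\bar a}(u')+O(\epsilon)$. Together with property 2 and (11), this gives
$$
f_{\bar a}(u')+O(\epsilon)\ge f_{\bar a}(\bar u)+\tfrac\tau2\|u'-\bar u\|^2 .
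$$
If $\Gamma_{\bar p}(u')<\epsilon_0^k$, letting $\epsilon\downarrow\Gamma_{\bar p}(u')^{1/k}$ proves (4). For larger gaps, (4) holds after increasing $C$, because $f$ is bounded near $\bar u$.

**Construction for $k=3$.** The function $\omega(w)=\|w-w'\|^2/(1+\|w\|^2)$ belongs to $\mathcal P$. Its norm is bounded uniformly in $u'$, and $\omega(w)\ge c_0\min\{1,\|w-w'\|^2\}$ for a constant $c_0>0$. The pair $(a_1,p_1)=(a_0,\bar p+\epsilon\omega)$ has both properties.

**Construction for $k=2$.** Here we must add curvature of constant size while losing only $O(\epsilon)$ in $\Psi$. For $y\in\mathbb R^M$, define
$$
Q_{\theta,y}(w)=\frac{\|w-y\|^2\prod_{i=1}^r\|w-z_i(\theta)\|^2}{(1+\|w\|^2)^\nu}\ \in\mathcal P .
$$
We have $Q_{\theta,z_0(\theta)}\in\mathcal P_2(\theta)$, and $Q_{\theta,y}$ is smooth in $y$. By $(I_2)$, there is a constant $L$ such that
$$
\big|\mathrm d_p\Phi(\theta)[Q_{\theta,w'}]\big|\le L\|z_0(\theta)-w'\|\le L\|n(\theta)\|\qquad\text{on } O_1 .
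$$
Starting from $(a_0,\bar p)$, solve
$$
\dot p=Q_{\theta,w'},\qquad \dot a=\frac{L\,n(\theta)}{\sqrt{\|n(\theta)\|^2+\epsilon^2}} .
$$
This vector field is $C^1$, and it is bounded on $O_1$ independently of $u'$ and $\epsilon$. The solution therefore stays within $2R/3$ of $\bar\theta$ up to a constant time $s_1>0$. Along it,
$$
\frac{d}{ds}\Psi\ \ge\ \frac{L\|n\|^2}{\|n\|+\epsilon}-L\|n\|\ \ge\ -L\epsilon .
$$
Set $a_1=a(s_1)$ and $p_1=p(s_1)+\epsilon\omega$. For small $\epsilon_0$, this pair lies in $O_1$ and has property 2.

The function $p(s_1)-\bar p=\int_0^{s_1}Q_{\theta(s),w'}\,ds$ is nonnegative and vanishes at $w'$. If $\|w-w'\|\le\delta$, then $\|w-z_i(\theta(s))\|\ge\delta$ for all $i\ge1$. On this ball the function is therefore at least $c_1\|w-w'\|^2$, for a constant $c_1>0$.

Now suppose $\phi(w)\le\epsilon^2$. Then $\omega(w)\le\epsilon$, which forces $\|w-w'\|\le\delta$ when $\epsilon_0$ is small. It follows that $c_1\|w-w'\|^2\le\epsilon^2$, which is property 1. ∎

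## E Proof of Proposition 1

Translate so that $\bar w=0$, and let $h=\Gamma_p(\cdot,\bar\lambda)\ge0$. By Corollary 1, $h(w)\ge\alpha\|w\|^2$ on a ball $B$ about $0$. We claim that there is $\mu>0$ such that

$$
\|\xi\|^2\ge\mu\,h(w) \tag{12}
$$

whenever $w\in B$, $h(w)<\mu$, and $\xi$ is a Fréchet subgradient of $h$ at $w$.

Otherwise, (T1) gives tame curves $x(s)\in B$ and $\xi(s)$, where $\xi(s)$ is a Fréchet subgradient at $x(s)$, such that
$$
0<h(x(s))<s,\qquad \|\xi(s)\|^2<s\,h(x(s)).
$$
Quadratic growth gives $x(s)\to0$ as $s\to0$. By (T4), for small $s$ both $x$ and $h\circ x$ are $C^1$, and the coordinates of $x$ are monotone. The subgradient inequality, applied on both sides of $s$, gives $(h\circ x)'=\xi^\top\dot x$. Hence $(\sqrt{h\circ x})'\le\frac12\sqrt s\,\|\dot x\|$. Integration yields $\sqrt{h(x(s))}\le\frac12\sqrt s\,\|x(s)\|_1$. This contradicts quadratic growth for small $s$, and proves (12).

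The iterate $w_{t+1}$ minimizes $h+R_t$, where
$$
R_t(w)=\tfrac1{2\gamma}\|w-w_t\|^2-g_1(w)+g_1(w_t)+\nabla g_1(w_t)^\top(w-w_t).
$$
With $b_\pm=1/\gamma\pm\beta>0$, we have
$$
\tfrac{b_-}2\|w-w_t\|^2\le R_t(w)\le\tfrac{b_+}2\|w-w_t\|^2,\qquad \|\nabla R_t(w)\|\le b_+\|w-w_t\|.
$$
Comparison with $w_t$ and with $0$ gives

$$
h(w_{t+1})+\tfrac{b_-}2\|w_{t+1}-w_t\|^2\le\min\big\{h(w_t),\ \tfrac{b_+}2\|w_t\|^2\big\}. \tag{13}
$$

In particular, $\|w_{t+1}\|=O(\|w_t\|)$, and $h(w_t)\le\frac{b_+}2\|w_0\|^2$ for $t\ge1$. If $w_t\in B$, quadratic growth then gives $\|w_{t+1}\|=O(\|w_0\|)$, uniformly in $t$. By induction, for small $w_0$ all iterates lie in $B$, and $h(w_t)<\mu$ for $t\ge1$.

The vector $-\nabla R_t(w_{t+1})$ is a Fréchet subgradient of $h$ at $w_{t+1}$. So (12) and (13) give $h(w_{t+1})\le q^2h(w_t)$, where $q^{-2}=1+\mu b_-/(2b_+^2)$. Finally,
$$
\alpha\|w_T\|^2\le q^{2(K-1)}h(w_{T-K+1})\le\tfrac{b_+}2\,q^{2(K-1)}\|w_{T-K}\|^2.\qquad∎
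$$

## F Proof of Theorem 3

Fix a branch. By Appendix D, (4) holds with $k=2$ at each of its points. Select the constants and the radius of validity by (T1). By (T2), after shrinking $O$ and $U$ there is a single constant $C$ such that

$$
f_a(u')+C\sqrt{\Gamma_p(u')}\ge\Phi(\theta)\qquad\text{for all }\theta\in O,\ u'\in U. \tag{14}
$$

Let $\Phi_c(\theta)=\inf_U(f_a+c\Gamma_p)$ and $h_c=c(\Phi-\Phi_c)$. Feasibility of $u(\theta)$ and (14) give
$$
0\le h_c\le C^2/4,
$$
which is the bound on values.

Now let $u'\in U$ minimize $P_c$ to within $c^{-2}$. By (14), $c\,\Gamma_p(u')\le C\sqrt{\Gamma_p(u')}+c^{-2}$. Hence $\Gamma_p(u')=O(c^{-2})$.

It remains to bound the distance. Let $O'$ be a ball whose closure lies in $O$, let $\theta\in O'$, and let $c$ be large. For each signed coordinate vector $e$,
$$
\Phi_c(a+e/c,p)\le\Phi_c(a,p)+c^{-2}+e^\top u'/c .
$$
By (7), $\Phi(a+e/c,p)=\Phi(a,p)+e^\top u(\theta)/c+O(c^{-2})$. Subtracting and multiplying by $c^2$ gives
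$$
c\,\|u'-u(\theta)\|_\infty\le O(1)+J_c(\theta),\qquad J_c(\theta)=c\sum_e\big|h_c(a+e/c,p)-h_c(a,p)\big|.
$$

The functions $h_c$ form a uniformly bounded tame family. By (T4), their total variation along any line segment in $O$ is bounded independently of the segment and of $c$. Shifting a function of one variable by $1/c$ changes it in $L^1$ by at most its total variation divided by $c$. Fubini's theorem therefore shows that $\int_{O'}J_c$ stays bounded as $c\to\infty$.

By (T4) again, $J_c(\theta)$ has a limit in $[0,\infty]$ for each $\theta$. Fatou's lemma shows that this limit is finite for almost every $\theta\in O'$. At any such $\theta$, all assertions of the theorem hold. Lemma A.3 completes the proof. ∎

## G Proof of Proposition 2

Fix a branch of order $2$. By (6), $\Phi$ is the optimal value over $U$, and it is $C^3$.

The functional $\mathrm d_p\Phi$ vanishes on $\mathcal P_2(\theta)$ by $(I_2)$. It also vanishes on constants, which belong to $\mathcal P$ and do not change the feasible set. The sum of these two subspaces is the kernel of the linear map
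$$
\psi\mapsto\big(\nabla\psi(z_0),\ \psi(z_0)-\psi(z_1),\ \dots,\ \psi(z_0)-\psi(z_r)\big).
$$
This map is onto by Lemma A.1. Hence (5) holds with unique $v$ and $\mu_1,\dots,\mu_r$.

Finally, apply (8) to a function with jet $\|x\|^2$ at $z_0$ and arbitrary positive values $t_i$ at $z_i$. This gives $\sum_i\mu_it_i\ge0$ for all positive $t_1,\dots,t_r$, so every $\mu_i$ is nonnegative. ∎
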